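# The Settling Time of Learning in Merely Coherent and Pseudo-Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic mirror descent can drive the actual sequence of play to a critical point of a merely coherent game, even when the players see only their realized costs. No rate is known for this convergence. We determine the best rate that any algorithm can guarantee. For $n\ge3$ players with scalar actions, the number of rounds after which the residual of play stays below $\epsilon$ is $\Theta(\epsilon^{-n})$ under bandit feedback. Exhaustive search achieves the same in games with no structure. Under gradient feedback the answer is $\Theta(\epsilon^{-(n-1)})$. For pseudo-monotone games with gradient feedback, we give an algorithm that settles in $\tilde O(n/\epsilon+n^2)$ rounds, and another with a dimension-free polynomial bound. Under bandit feedback the same games require $\Theta(\epsilon^{-(n-1)})$ rounds, so no multi-point estimate can replace the pseudo-gradient. The lower bounds hold for randomized algorithms with noiseless observations and unlimited communication.

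## I. INTRODUCTION

In online learning in games, every query is an action that the players take and pay for. It is therefore not enough to locate an equilibrium at some point of the process. The sequence of play itself should approach equilibrium and stay there.

Huang and Hu [1] obtain such a guarantee from little information and little structure. They combine optimistic mirror descent with a multi-point estimate of the pseudo-gradient, and they relax pseudo-monotonicity to mere coherence. Their conclusion is almost sure (a.s.) convergence without a rate. We ask how long the players must wait, and how the answer is affected by each of the two relaxations: from gradients to realized costs, and from pseudo-monotonicity to coherence.

*Related Work:* In monotone games with gradient feedback, the last iterate converges at rate $O(1/\sqrt t)$ under optimistic gradient play [4] and at rate $O(1/t)$ with acceleration [5]. Under bandit feedback, rates are available for strongly monotone [6], strongly pseudo-monotone [7] and monotone games [8].

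For coherent or variationally stable games, the guarantees on the sequence of play are asymptotic [1]–[3], and the quantitative results concern the best iterate. Extra-gradient methods find a point with residual $\epsilon$ in $O(\epsilon^{-2})$ steps [9]. Anagnostides et al. [10] reduce this to $\mathrm{poly}(n,\log(1/\epsilon))$ by using extra-gradient cuts in the ellipsoid method. They also prove hardness results for the Minty problem itself. These bounds do not control the points played after a good one has been found.

Slow last-iterate convergence is known for particular families of algorithms [11] and for matrix games with sampled payoffs [12]. A pathwise criterion similar to ours is studied for single-agent bandits in [13].

*Contributions:* We study the *settling time*, the number of rounds after which the residual of every played action is at most $\epsilon$. For a fixed number $n\ge3$ of scalar players, its optimal order is as follows.

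| Class of games | Gradient feedback | Bandit feedback |
|---|---|---|
| Merely coherent | $\Theta(\epsilon^{-(n-1)})$ | $\Theta(\epsilon^{-n})$ |
| Pseudo-monotone | $\tilde O(\epsilon^{-1})$ | $\Theta(\epsilon^{-(n-1)})$ |

The bound $O(\epsilon^{-n})$ holds for all Lipschitz games. Under the feedback of [1], coherence therefore does not improve the optimal exponent at all, although it makes an approximate equilibrium easy to find.

The lower-left entry holds on arbitrary convex action sets, with a constant polynomial in $n$. To our knowledge, it is the first rate for the sequence of play in general pseudo-monotone games. Our algorithms pool the players' observations, and our lower bounds hold despite such pooling.

Hidden wells, bisection adversaries and the center-of-gravity method are classical [14]. We take the extra-gradient cut from [10], and our local test is in the spirit of Goldstein's stationarity [15]. The new ingredients are a construction that conceals pseudo-gradients from exact cost observations, a local certificate for a global Minty inequality, and a way to explore without leaving the region of small residual.

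*Basic Notations:* We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(c,\rho)$ for a closed ball and $\Pi_S$ for the projection onto $S$. The $j$-th entry of $v$ is $[v]_j$, the $j$-th unit vector is $e_j$, and $\mathbf 1=\sum_je_j$.

## II. SETUP AND PRELIMINARIES

### A. Game Formulation

Player $i\in\{1,\dots,N\}$ chooses $x^i\in\mathcal X^i$ to minimize $J^i(x^i;x^{-i})$. Let $\mathcal X=\prod_i\mathcal X^i\subset\mathbb R^n$, and let $F=[\nabla_{x^i}J^i]_i$ be the pseudo-gradient. The following assumption is in force throughout.

**Assumption 1.** The set $\mathcal X$ is compact and convex, with non-empty interior and diameter $D$. Each $J^i$ is continuously differentiable. The map $F$ is $1$-Lipschitz, and $\|F\|\le M$ for a known $M\ge D$.

Any other Lipschitz constant reduces to $1$ after rescaling the costs. A *critical point* (CP) is a point $x_*\in\mathcal X$ with $\langle F(x_*),x-x_*\rangle\ge0$ for all $x\in\mathcal X$. At least one exists, since $F$ is continuous and $\mathcal X$ is compact and convex [16].

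**Definition 1.** A game is *merely coherent* if $\langle F(x),x-x_*\rangle\ge0$ for every $x\in\mathcal X$ and every CP $x_*$. It is *pseudo-monotone* if, for all $x,y\in\mathcal X$,
$$\langle F(y),x-y\rangle\ge0\ \Longrightarrow\ \langle F(x),x-y\rangle\ge0 .$$

Pseudo-monotone games are merely coherent. We measure an action profile by its residual
$$R(x)=\|x-x^+\|,\qquad x^+=\Pi_{\mathcal X}\big(x-\tfrac12F(x)\big),$$
which vanishes exactly at the CPs.

**Lemma 1.** The function $R$ is $2$-Lipschitz, and for all $x,z\in\mathcal X$,
$$\langle F(x^+),x-x^+\rangle\ge R(x)^2,\qquad \langle F(x),x-z\rangle\le(M+2D)R(x).$$

*Proof:* See Appendix A.

### B. Learning Policies and Settling Time

In round $t$, a *policy* selects $X_t\in\mathcal X$ as a measurable function of a random seed and the earlier feedback of all players. *Gradient feedback* is $F(X_t)$, and *bandit feedback* is $[J^i(X_t)]_i$. Both are exact. Each sample of a multi-point estimate counts as a round.

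**Definition 2.** A policy is *convergent* on a class of games if $R(X_t)\to0$ a.s. in every game of the class. Its *settling time* $\mathsf T(\epsilon)$ is the least integer $T\ge0$, or $\infty$ if there is none, such that in every game of the class
$$\mathbb P\big(R(X_t)\le\epsilon\ \text{ for all }t>T\big)\ge 2/3 .$$

The algorithm of [1], with the Euclidean distance-generating function, is a convergent bandit policy on merely coherent games. The settling time quantifies this kind of a.s. statement. For deterministic policies it is the inverse of the usual last-iterate rate.

Both parts of the definition matter. A policy that need not converge could stop at the first point with residual $\epsilon$. A bound on $\mathbb E[R(X_t)]$ alone could be met by exploring rarely and replaying the best point in the other rounds.

## III. HIDDEN WELLS AND MASKED COSTS

In this section there are $n\ge3$ scalar players and $\mathcal X=[-1,1]^n$. We place the CP in a small well and make $F$ very small, but nonzero, elsewhere. A convergent policy must eventually enter the well, and it cannot tell from outside where the bottom is. It must therefore find the well before it can settle.

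Fix a smooth $\beta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. Fix a smooth nondecreasing $\Psi$ with $\Psi'=1$ on $(-\infty,\sqrt2]$ and $\Psi=0$ on $[2,\infty)$. Given a unit vector $\xi$, a center $c$ and a radius $\rho$, write $y=(x-c)/\rho$ and define
$$g_0(y)=\sqrt{1+\|y\|^2},\qquad g_\pm(y)=g_0(y)\mp\kappa\langle\xi,y\rangle\beta(\|y\|^2),\qquad V_\pm(x)=\kappa\rho^2\,\Psi(g_\pm(y)).$$

The Hessian of $g_0$ is positive definite everywhere and is at least $2^{-3/2}I$ on the unit ball. We can therefore fix an absolute constant $\kappa\in(0,1/4]$ such that $g_\pm$ is strictly convex and $\nabla V_\pm$ is $\frac12$-Lipschitz. Set
$$\rho=4\epsilon/\kappa^2,\qquad W=\mathbb B(c,\rho),\qquad x_\pm=c\pm\rho\kappa\xi/\sqrt{1-\kappa^2}.$$
Then $g_\pm(y)$ is minimized at $x=x_\pm$. Moreover, $g_+(y)=g_-(y)$ for $x\notin W$, and $V_\pm=0$ outside $\mathbb B(c,2\rho)$.

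**Lemma 2.** Let $\rho\le1/4$, and fix a policy that is convergent on a class of games. Let $(\mathcal G_+,\mathcal G_-)$ be a random pair of games in this class, with a random center $c\in\mathbb B(0,1/2)$, independent of the seed. Suppose that:

1. the costs of $\mathcal G_+$ and $\mathcal G_-$ agree outside $W$;
2. $\langle F_\pm(x),x-x_\pm\rangle>0$ for all $x\in\mathcal X\setminus\{x_\pm\}$;
3. $\|F_\pm-\nabla V_\pm\|\le\epsilon$ on $W$;
4. the play enters $W$ during the first $T$ rounds with probability less than $1/3$.

Then $\mathsf T(\epsilon)>T$.

*Proof:* See Appendix B.

Condition 2 makes $x_\pm$ the only CP, so it implies mere coherence.

Under bandit feedback, we must also prevent finite differences from revealing the direction of the well. We concentrate almost all the variation of player $i$'s cost along $x^i$ on thin walls orthogonal to $e_i$. Unilateral deviations of other players run parallel to these walls. The differences seen by each player can therefore be prescribed separately.

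Let $w(x)=\sum_j[x]_j$ and $H=\{w=0\}$. A *random staircase* of mesh $h$ is the map $m=[m^i]_i$ on $\mathbb R^n$ given by
$$m^i(x)=\big(|w(q)|+U^i_q\big)\,\mathbb 1\{|w(q)|>3n\},\qquad q=q(x)=\lfloor x/h+\omega\mathbf 1\rfloor\in\mathbb Z^n,$$
where $\omega$ and all the $U_q^i$ are independent and uniform on $[0,1)$. A policy can see through one staircase by shrinking its query radius. The next lemma shows that $T$ staircases withstand $T$ rounds.

**Lemma 3.** Fix a bandit policy, an integer $T\ge1$ and a positive function $\bar\eta$. There are meshes $h_l$, amplitudes $0<\eta_l\le\bar\eta(h_l)$ and a number $\zeta>0$ with the following property. Let $O=\sum_{l=1}^T\eta_lm_l$, where the $m_l$ are independent staircases of mesh $h_l$. Let $p:\mathcal X\to[-\zeta,\zeta]^n$ be any Borel map vanishing on $H$. Then the laws of $(X_1,\dots,X_T)$ under the feedback maps $O$ and $O+p$ are within $1/10$ in total variation.

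*Proof:* See Appendix C.

**Theorem 1.** There is an absolute constant $\alpha>0$ such that every convergent policy satisfies the following bounds.

(i) On merely coherent games with gradient feedback, $\mathsf T(\epsilon)\ge(\alpha/\epsilon)^{n-1}$ for $\epsilon\le\alpha$.

(ii) On merely coherent games with bandit feedback, $\mathsf T(\epsilon)\ge(\alpha/\epsilon)^{n}$ for $\epsilon\le\alpha$.

(iii) On pseudo-monotone games with bandit feedback, $\mathsf T(\epsilon)\ge\big(\alpha/(n\epsilon)\big)^{n-1}$ for $\epsilon\le\alpha/n$.

The bounds already hold for games with $C^\infty$ costs and a unique, interior CP. Part (i) holds for identical-interest games, even if the costs are observed as well.

*Proof:* See Appendix D.

In particular, no choice of query radii and sample sizes in [1] gives a settling time polynomial in $n$ and $1/\epsilon$, even on pseudo-monotone games.

## IV. LEARNING ALGORITHMS AND CONVERGENCE ANALYSIS

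### A. Matching Upper Bounds

The three exponents of Theorem 1 are attained by repeatedly subdividing the cube and discarding cells that contain no CP.

**Theorem 2.** For $n\ge3$ scalar players on $[-1,1]^n$, there are deterministic convergent policies with the following settling times for $\epsilon\le1$, where $C_n$ depends only on $n$.

(i) On all games satisfying Assumption 1, with bandit feedback, $\mathsf T(\epsilon)\le C_n\epsilon^{-n}$.

(ii) On merely coherent games with gradient feedback, and on pseudo-monotone games with bandit feedback, $\mathsf T(\epsilon)\le C_n\epsilon^{-(n-1)}$.

*Proof:* See Appendix E.

### B. Pseudo-Monotone Games with Gradient Feedback

We return to a general $\mathcal X$. A small residual at the current point says nothing about wells elsewhere. We therefore work with the *Minty gap*
$$\mu(a)=\max_{y\in\mathcal X}\langle F(y),a-y\rangle ,$$
which satisfies $R^2\le\mu$ by Lemma 1. Although $\mu(a)$ involves all of $\mathcal X$, pseudo-monotonicity lets us bound it by playing only near $a$.

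We use Grünbaum's theorem [17]: each side of a hyperplane through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume. If a played point has $F=0$, it is played forever, so we assume below that this does not occur.

**Local test at $a$ with scale $\theta\in(0,1/2)$.** Let $I=\lceil5n\ln(1/\theta)\rceil$ and $B_0=\mathcal X\cap\mathbb B(a,2\theta D)$. For $j=1,\dots,I$, play the centroid $z_j$ of $B_{j-1}$ and set
$$B_j=\{y\in B_{j-1}:\langle F(z_j),z_j-y\rangle\ge0\}.$$
Let $P$ be the set of all $y\in\mathcal X$ that satisfy these $I$ inequalities. It contains every CP. Put $b=\Pi_P(a)$, and *accept* if $\|a-b\|\le\theta D$.

**Lemma 4.** Suppose the game is pseudo-monotone. If the test accepts, then $\mu(a)\le4\theta MD$. Otherwise $d=a-b$ satisfies
$$\langle d,a-x_*\rangle>\theta D\|d\|\quad\text{for every CP }x_*. \tag{1}$$

*Proof:* See Appendix F.

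A new candidate $a$ may have a large residual, so the players cannot jump to it. They approach it in short steps from a point with a small Minty gap. If the residual starts to grow, they obtain a cut that excludes $a$ without visiting it.

> **Algorithm 1: Guarded Cutting-Plane Learning**
>
> **Initialize:** $a_0\in\mathcal X$ arbitrary.
>
> **At stage $k=0,1,\dots$:** set $\epsilon_k=2^{-k}\sqrt{MD}$, $\theta=4^{-k-2}$ and $\mathcal K=\mathcal X$. Repeat:
>
> 1. Let $a$ be the centroid of $\mathcal K$.
> 2. Walk from $a_k$ to $a$ in $\lceil D/\epsilon_k\rceil$ equal steps, playing each point, endpoints included. At the first point $x$ with $R(x)>\epsilon_k$, if there is one, stop walking, play $x^+$, set $d=F(x^+)$ and go to step 4.
> 3. Run the local test at $a$. If it accepts, set $a_{k+1}=a$ and end the stage. Otherwise set $d=a-b$.
> 4. Replace $\mathcal K$ by $\{z\in\mathcal K:\langle d,z-a\rangle\le0\}$.

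**Theorem 3.** Consider pseudo-monotone games with gradient feedback. Let $0<\epsilon\le D$ and $\Lambda=\ln(3M/\epsilon)$. The implied constants below are absolute.

(i) Algorithm 1 is convergent, and
$$\mathsf T(\epsilon)=O\big(n\Lambda D/\epsilon+n^2\Lambda^3\big).$$

(ii) If $\mathcal X$ contains a ball of radius $r$, a deterministic variant that uses projections in place of centroids is convergent, and
$$\mathsf T(\epsilon)=O\big((D/r)^2(MD/\epsilon^2)^4\big).$$

*Proof:* See Appendix G.

Thus every action of Algorithm 1 satisfies $R(X_t)=O(t^{-1}\log t)$, uniformly over the class. Among deterministic guarantees that are polynomial in the dimension, this exponent cannot be improved, even for one player with a convex cost.

**Proposition 1.** Let $\mathcal X$ be the unit ball of $\mathbb R^n$, with $n\ge2$, $N=1$ and $M=2$. Suppose a deterministic policy with gradient feedback guarantees $R(X_t)\le\gamma_t$ for all $t$ and all convex costs satisfying Assumption 1. Then $\sum_{t>T}\gamma_t\ge1/1728$ for every integer $0\le T<\mathrm e^{(n-1)/8}$. Consequently, no bound of the form $\mathrm{poly}(n)\,t^{-1-\nu}$ with $\nu>0$ holds in all dimensions.

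*Proof:* See Appendix H.

## V. CONCLUSION

Neither relaxation in [1] prevents asymptotic convergence, but each one separately changes the settling time from polynomial to exponential in the number of players. With both, the optimal exponent is that of exhaustive search.

Two questions remain. Our algorithms use pooled feedback, and we do not know whether their rates can be attained without communication. Our hard games also contain regions where $F$ is extremely small, and it would be useful to know the weakest growth condition that restores a polynomial settling time.

## APPENDIX

### A. Proof of Lemma 1

Write $x-x^+=(\mathrm{Id}-\Pi_{\mathcal X})(x-\frac12F(x))+\frac12F(x)$. Since $\mathrm{Id}-\Pi_{\mathcal X}$ is nonexpansive, this map is $2$-Lipschitz. The projection inequality gives
$$\langle F(x),x^+-z\rangle\le2\langle x-x^+,x^+-z\rangle\quad\text{for all }z\in\mathcal X .$$
For $z=x$ it yields $\langle F(x),x-x^+\rangle\ge2R(x)^2$, and Lipschitz continuity gives the first claim. For general $z$ the right side is at most $2DR(x)$. Adding $\langle F(x),x-x^+\rangle\le MR(x)$ gives the second claim. ∎

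### B. Proof of Lemma 2

We first show that $\max_\pm R_\pm(x)>\epsilon$ for every $x\in W$. By convexity, $g_\pm\le\sqrt2$ on the unit ball, so $\nabla V_\pm(x)=\kappa\rho\nabla g_\pm(y)$ on $W$. If $\|y\|\le1/2$, the vectors $\nabla g_\pm(y)$ differ by $2\kappa\xi$. Otherwise their mean $\nabla g_0(y)$ has norm at least $1/\sqrt5>\kappa$. Hence $\max_\pm\|\nabla V_\pm(x)\|\ge\kappa^2\rho=4\epsilon$, and condition 3 gives $\max_\pm\|F_\pm(x)\|\ge3\epsilon$.

Since $x_\pm$ is an interior CP, $F_\pm(x_\pm)=0$, so $\|F_\pm\|\le2\rho$ on $W$. Thus $\|x-\frac12F_\pm(x)\|\le1$ and the projection is inactive. It follows that $\max_\pm R_\pm(x)\ge3\epsilon/2$.

Run the policy on both games with the same seed. By condition 1, the actions coincide up to and including the first time $\tau$ at which they lie in $W$. Convergence and uniqueness of the CP force $X_t\to x_\pm\in\operatorname{int}W$, so $\tau<\infty$ a.s.

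On $\{\tau>T\}$, at least one run has residual above $\epsilon$ after round $T$. For a uniformly random sign, the probability of such a residual is therefore at least $\frac12\mathbb P(\tau>T)>\frac13$. By averaging, it exceeds $1/3$ in some fixed game. ∎

### C. Proof of Lemma 3

Note that $|w(q(x))-w(x)/h|\le n$. A staircase therefore vanishes where $|w(x)|\le2nh$, while $|w(q(x))|>3n$ whenever $|w(x)|>4nh$. On $\mathcal X$ it is bounded by a constant depending only on $n$ and $h$.

Let $\delta=1/(20T)$ and $O_l=\sum_{j\le l}\eta_jm_j$. We choose the parameters inductively so that the following holds.

$(S_l)$ There is $\zeta_l>0$ such that, for every Borel $p:\mathcal X\to[-\zeta_l,\zeta_l]^n$ vanishing on $H$, the laws of $(X_1,\dots,X_{l+1})$ under $O_l$ and $O_l+p$ are within $2l\delta$ in total variation.

Statement $(S_0)$ holds because $X_1$ depends only on the seed. Assume $(S_{l-1})$.

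Call a finite sequence *$h$-separated* if its distinct points are more than $h$ apart in the maximum norm and its points outside $H$ have $|w|>4nh$. Every finite sequence is $h$-separated for all small $h$. Choose $h_l$ so that, under $O_{l-1}$, the sequence $(X_1,\dots,X_l)$ is $h_l$-separated with probability at least $1-\delta$.

Choose $\eta_l\le\bar\eta(h_l)$ so that the entries of $\eta_lm_l$ never exceed $\zeta_{l-1}$ on $\mathcal X$. Apply $(S_{l-1})$ conditionally on $m_l$. Under $O_l$, the sequence is then $h_l$-separated with probability at least $1-(2l-1)\delta$.

Set $\zeta_l=\delta\eta_l/(nl)$. Couple the runs under $O_l$ and $O_l+p$ by giving them the same seed, the same $O_{l-1}$ and the same shift $\omega_l$. In each run, draw the vector $U_q$ of level $l$ when its cell is first visited. While the runs agree and their actions are $h_l$-separated, each new action is of one of three kinds.

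- It lies on $H$. Both answers are zero.
- It repeats an earlier action. Both runs repeat their common answer.
- It lies in a new cell with $|w(q)|>3n$. The two answers are conditionally uniform on cubes of side $\eta_l$ that differ by the translation $p(X_t)$. They can be coupled to agree except with probability $n\zeta_l/\eta_l=\delta/l$.

The first $l$ answers, and hence the first $l+1$ actions, thus agree except with probability $2l\delta$. This proves $(S_l)$, and $(S_T)$ gives the lemma. ∎

### D. Proof of Theorem 1

In each case we verify the conditions of Lemma 2. The stated bounds then follow from $\rho=4\epsilon/\kappa^2$ for a small enough absolute $\alpha$, which also ensures $\rho\le1/4$ and $T\ge1$ below. Each constructed $F_\pm$ is $1$-Lipschitz and has a zero in $\mathcal X$, so $\|F_\pm\|\le D\le M$.

**Part (i).** Let $T=\lfloor(8\rho)^{1-n}/10\rfloor$, $\delta=2^{-T}/80$ and $\xi=e_1$. Take $c=(c',a)$, with $c'$ uniform in the ball of radius $1/4$ about the origin of $\mathbb R^{n-1}$ and $a$ independent and uniform on $[0,1/4]$.

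Let $b:\mathbb R\to[0,1]$ be smooth, even, nonincreasing on $[0,\infty)$, equal to $1$ near $0$, and zero outside $(-\delta,\delta)$. Put $u=[x]_n-a$ and
$$\ell(x)=2+\operatorname{sgn}(u)[x]_n\ge1,$$
with $\operatorname{sgn}(0)=1$. Let $f_\pm(x)$ be $g_\pm(y)$ times a fixed positive constant, small enough that $f_\pm\le1$ on $\mathcal X$ for all $c$. Give every player the smooth cost
$$J_\pm=V_\pm+\eta\big[(1-b(u))\,\ell+b(u)f_\pm\big].$$

A small deterministic $\eta>0$ ensures Assumption 1 and condition 3, and condition 1 is immediate. Since $[x_\pm]_n=a$, the derivative of the bracket in the direction $x-x_\pm$ is
$$(1-b(u))|u|+b(u)\langle\nabla f_\pm(x),x-x_\pm\rangle+ub'(u)(f_\pm-\ell).$$
All three terms are nonnegative, and the first two have a positive sum for $x\ne x_\pm$. Also, $\nabla V_\pm$ is a nonnegative multiple of $\nabla f_\pm$. This proves condition 2.

Outside $\mathbb B(c,2\rho)$ and the slab $\{|u|\le\delta\}$, the cost is $\eta\ell$ and its gradient is $\eta\operatorname{sgn}(u)e_n$. Consider the run in which these answers are given everywhere.

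For a fixed seed, each action has at most two possible answers. The first $T$ actions therefore lie in a set of at most $2^T$ points that does not depend on $a$. They meet the slab with probability at most $2^T\cdot8\delta=1/10$. They are independent of $c'$, so they meet the ball with probability at most $T(8\rho)^{n-1}\le1/10$. If neither event occurs, the true run is the same and avoids $W$. This proves condition 4.

**Parts (ii) and (iii).** Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Let $\xi=\mathbf 1/\sqrt n$.

*Step 1: Geometry.* We define a random center $c$, vector fields $v_1,\dots,v_n$, a set $E_c\supseteq\mathbb B(c,2\rho)$ and a number $\varpi$ with the following properties.

- (a) $\mathbb P(x\in E_c)\le\varpi$ for every fixed $x$.
- (b) If $x\notin E_c$, then for every $i$ we have $[v_i]_i=1$ on $(x+\mathbb Re_i)\setminus H$.
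- (c) The $v_j$ are smooth off $H$. On $\mathcal X\setminus H$, they and their first derivatives are bounded uniformly in $c$.

For (ii), take $c$ uniform in $\mathbb B(0,1/2)$. Let $z_j(x)$ be the projection of $x-c$ onto $\{\xi,e_j\}^\perp$, which does not depend on $[x]_j$. Let $d_j=e_j-e_{j+1}$, with indices modulo $n$, and set
$$v_j=\chi\Big(\frac{\|z_j\|}{\delta}\Big)\Big(d_j-\frac{\langle d_j,x-c\rangle}{\|z_j\|^2}z_j\Big),\qquad E_c=\mathbb B(c,2\rho)\cup\bigcup_j\{\|z_j\|\le2\delta\}.$$
Properties (b) and (c) hold by construction. Because $n\ge3$, a small deterministic $\delta>0$ gives (a) with $\varpi=2(4\rho)^n$. Each $v_j$ is orthogonal to $\xi$ and to $x-c$, so
$$\langle v_j(x),x-x_\pm\rangle=0. \tag{2}$$

For (iii), take $c$ uniform in $H\cap\mathbb B(0,1/2)$. Let $K=6\sqrt n+6$ and
$$\Gamma(x)=2\nabla g_0(y)+3\operatorname{sgn}(w(x))\mathbf 1,\qquad v_j=\chi\Big(\frac{\|y\|}{K+1}\Big)\frac{\Gamma}{[\Gamma]_j}.$$
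Off $H$, each entry of $\Gamma$ has the sign of $w(x)$ and modulus at least $1$, which gives (c). Let $E_c$ be the set of points through which some coordinate line meets $\mathbb B(c,2(K+1)\rho)$. Then (b) holds.

The $i$-th coordinate line through $x$ crosses $H$ at
$$\pi_ix=x-w(x)e_i,$$
a point that does not depend on $[x]_i$. If this line meets the ball, then $\|\pi_ix-c\|\le2(1+\sqrt n)(K+1)\rho\le52n\rho$. Hence (a) holds with $\varpi=n(104n\rho)^{n-1}\le(208n\rho)^{n-1}$.

*Step 2: The mask.* Let $T=\lfloor1/(10\varpi)\rfloor$ and $s=1/(20nT(n+1)^T)$. For a staircase $m$ of mesh $h$, let $\tilde m$ be its convolution with a smooth probability density supported in $[-sh,sh]^n$. Call a real number *clear* for $m$ if its distance from $h(\mathbb Z-\omega)$ exceeds $sh$.

The function $m^j$ vanishes where $|w|\le2nh$. It is nondecreasing in $[x]_j$ where $w\ge0$ and nonincreasing where $w\le0$. Consequently:

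- $\tilde m=0$ where $|w|\le nh$, and $w\,\partial_j\tilde m^j\ge0$ everywhere;
- $\partial_j\tilde m^j(x)=0$ if $[x]_j$ is clear;
- $\tilde m(x)=m(x)$ if all coordinates of $x$ are clear.

By (c), the field $\sum_j(\partial_j\tilde m^j)v_j$ is smooth. Its supremum norm and Lipschitz constant on $\mathcal X$ are bounded by a deterministic $C(h)>0$. Apply Lemma 3 with $\bar\eta(h)=\min\{1/4,\epsilon/2\}/(TC(h))$, and define
$$\tilde O=\sum_l\eta_l\tilde m_l,\qquad G=\sum_j(\partial_j\tilde O^j)\,v_j .$$
On $\mathcal X$, the field $G$ is $\frac14$-Lipschitz and has norm at most $\epsilon/2$.

*Step 3: The games.* For (ii), let $f_\pm(x)=g_\pm(y)$.

For (iii), let $s_0=\min\{1,n\min_lh_l/\rho\}$. Choose a smooth convex $A$ with $|u|\le A(u)\le|u|+1$, and with $A(u)=|u|$ for $|u|\ge s_0$. Choose a smooth convex $\Phi$ with $\Phi=0$ on $(-\infty,0]$ and $\Phi'=1$ on $[1,\infty)$. Let
$$f_\pm(x)=g_\pm(y)+\Phi\big(g_0(y)+3A(w(y))-K\big).$$
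The added term is convex and vanishes for $\|y\|\le2$.

In both cases, $f_\pm$ is strictly convex with minimizer $x_\pm$, and $\nabla V_\pm$ is a nonnegative multiple of $\nabla f_\pm$. Define
$$J^i_\pm(x)=V_\pm(x)+\eta\big(f_\pm(x)-f_+(\pi_ix)\big)+\int_0^{w(x)}[G(\pi_ix+ue_i)]_i\,du. \tag{3}$$
These costs are smooth and satisfy condition 1. Their pseudo-gradient is
$$F_\pm=\nabla V_\pm+\eta\nabla f_\pm+G .$$
Take $\eta>0$ deterministic and so small that Assumption 1 and condition 3 hold, and that
$$p^i(x)=\eta\big(f_+(x)-f_+(\pi_ix)\big)$$
has modulus at most $\zeta$ on $\mathcal X$ for all $i$ and $c$. Note that $p$ vanishes on $H$.

In case (ii), condition 2 follows from (2).

In case (iii), a term $(\partial_j\tilde O^j)v_j$ can be nonzero only where $\|y\|>K+1$ and $|w(y)|>s_0$. There $\Gamma=\rho\nabla f_\pm$ and $\partial_j\tilde O^j/[\Gamma]_j\ge0$. Hence $F_\pm=\lambda_\pm\nabla f_\pm$ for a scalar function $\lambda_\pm\ge\eta$. Since $f_\pm$ is strictly convex, the game is pseudo-monotone and satisfies condition 2.

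*Step 4: The observations.* Suppose $x\notin E_c$ and all coordinates of $x$ are clear for all $T$ staircases. Along the line of integration in (3), the terms of $G$ with $j\ne i$ vanish, and $[v_i]_i=1$. The integral therefore equals $\tilde O^i(x)=O^i(x)$, and
$$J^i_\pm(x)=O^i(x)+p^i(x). \tag{4}$$

Under the feedback $O$, the actions are independent of $c$. They meet $E_c$ within $T$ rounds with probability at most $T\varpi\le1/10$. By Lemma 3, applied for each fixed $c$, this probability is at most $2/10$ under $O+p$.

Still under $O+p$, fix a level $l$ and all randomness except $\omega_l$. The answer at $x$ depends on $\omega_l$ only through the cell index $q(x)$, which takes at most $n+1$ values. The first $T$ actions thus lie in a fixed set of at most $(n+1)^T$ points. Each coordinate of each point fails to be clear with probability $2s$. Summing over levels, some played coordinate is not clear with probability at most $2snT(n+1)^T=1/10$.

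With probability at least $7/10$, identity (4) therefore applies to each of the first $T$ actions. The true run then coincides with the run under $O+p$ and avoids $W$. This proves condition 4. ∎

### E. Proof of Theorem 2

**Part (i).** Stage $k$ processes a family of closed dyadic cubes of side $2^{1-k}$ and diameter $d_k=2^{1-k}\sqrt n$. Stage $0$ processes $\mathcal X$.

For each cube, play its center $z$ and the points $z+2^{-k}e_i$. Finite differences determine $F(z)$ to within $d_k/4$, and hence $R(z)$ to within $d_k/8$. Retain the cube if the estimate of $R(z)$ is at most $2d_k$. Stage $k+1$ processes the $2^n$ children of every retained cube.

By Lemma 1, a cube containing a CP is retained, and $R\le4d_k$ on every retained cube. All later actions lie in these cubes. Stage $k$ takes at most $(n+1)2^{kn}$ rounds. Summing up to the first $k$ with $4d_k\le\epsilon$ proves the claim.

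**Part (ii).** Suppose that in each processed cube $Q$ we can find an interior point $z$ and the signs of all entries of $F(z)$, by playing a number of points of $Q$ that depends only on $n$. If $F(z)=0$, play $z$ forever. Otherwise label $Q$ with a vector $\sigma\in\{\pm1\}^n$ such that $[\sigma]_j[F(z)]_j\ge0$ for all $j$.

Every point $x$ of a translate $Q+m2^{1-k}\sigma$, with integer $m\ge1$, satisfies $\langle F(z),x-z\rangle>0$. By coherence, these translates contain no CP, and we discard them too. There are at most $n2^{k(n-1)}$ grid diagonals with direction $\sigma$, and each keeps at most one cube labeled $\sigma$. So at most $n2^n2^{k(n-1)}$ cubes survive stage $k$, which gives the bound.

It remains to find the signs. Gradient feedback supplies them directly.

Under bandit feedback, play a product grid of $(2n+3)^n$ points in the interior of $Q$. Pseudo-monotonicity implies that the sign of $[F]_i$, valued in $\{-1,0,1\}$, is nondecreasing along each line parallel to $e_i$. By the mean value theorem, the signs of successive differences of $J^i$ on a grid line are also nondecreasing, so they change at most twice. Where two adjacent differences have the same sign, $[F]_i$ has that sign at their common point.

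The sign of $[F]_i$ is thus undetermined at no more than a fraction $2/(2n+1)$ of the $(2n+1)^n$ inner grid points. Since $2n/(2n+1)<1$, some inner point has all $n$ signs determined. ∎

### F. Proof of Lemma 4

If the test rejects, then $x_*\in P$ and the projection inequality give $\langle d,a-x_*\rangle\ge\|d\|^2>\theta D\|d\|$.

Suppose it accepts and $\langle F(y),a-y\rangle>4\theta MD$ for some $y\in\mathcal X$. Let $Y=y+\theta(\mathcal X-y)$. For $y'\in Y$ and $z\in B_0$,
$$\langle F(y'),z-y'\rangle\ge\langle F(y),a-y\rangle-\theta D^2-3\theta MD>0 .$$
By pseudo-monotonicity,
$$\langle F(z),z-y'\rangle\ge0\quad\text{for all }z\in B_0,\ y'\in Y. \tag{5}$$

Hence $Y\subseteq P$. The set $b+\theta(Y-b)$ lies in $P$ by convexity and within $2\theta D$ of $a$ by acceptance. It is therefore contained in $B_I$, and its volume is $\theta^{2n}\operatorname{vol}\mathcal X$. But Grünbaum's theorem gives
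$$\operatorname{vol}B_I\le(1-1/\mathrm e)^I\operatorname{vol}\mathcal X<\theta^{2n}\operatorname{vol}\mathcal X,$$
a contradiction. ∎

### G. Proof of Theorem 3

**Part (i).** We have $\mu(a_k)\le\epsilon_k^2$ at the start of each stage. For $k=0$ this is the bound $\mu\le MD$. For later stages it follows from Lemma 4, since $4\theta MD=\epsilon_{k+1}^2$ in stage $k$.

*Every action of stage $k$ has residual at most $9\epsilon_k$.* The walk starts with $R(a_k)\le\epsilon_k$ and continues only from points with $R\le\epsilon_k$. By Lemma 1, all of its points have $R\le3\epsilon_k$. If it stops at $x$, then $R(x^+)\le3R(x)\le9\epsilon_k$. If the test is run, then $R(a)\le\epsilon_k$, and the test points have $R\le\epsilon_k+4\theta D\le2\epsilon_k$.

*Every cut satisfies (1).* For step 3 this is Lemma 4. For step 2, consider the affine function $z\mapsto\langle d,z-x^+\rangle$. It is at most $\mu(a_k)\le\epsilon_k^2$ at $a_k$, and it exceeds $\epsilon_k^2$ at $x$ by Lemma 1. Since $x$ lies between $a_k$ and $a$, it also exceeds $\epsilon_k^2$ at $a$. It is nonpositive at $x_*$ by coherence. Therefore
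$$\langle d,a-x_*\rangle>\epsilon_k^2=16\theta MD\ge\theta D\|d\|.$$

*Counting rounds.* By (1), the set $\mathcal K$ always contains $x_*+\theta(\mathcal X-x_*)$, whose volume is $\theta^n\operatorname{vol}\mathcal X$. By Grünbaum's theorem, the stage ends after at most $I=O(n(k+1))$ candidates. Each candidate costs $O(D/\epsilon_k+I)$ rounds. Every stage is thus finite, and the policy is convergent. There are $O(\Lambda)$ stages with $9\epsilon_k>\epsilon$, and summing their lengths proves (i).

**Part (ii).** We make two changes.

In the test, let $I$ be the least integer above $(2D/(\theta r))^2$. Starting from $z_1=a$, play
$$z_{j+1}=\Pi_{B_0}\big(z_j-2\theta D\,I^{-1/2}u_j\big),\qquad u_j=F(z_j)/\|F(z_j)\|.$$
Expanding $\|z_{j+1}-z\|^2$ and summing gives
$$\ell(z):=\frac1I\sum_{j=1}^I\langle u_j,z_j-z\rangle\le\frac{2\theta D}{\sqrt I}<\theta^2r\quad\text{for all }z\in B_0. \tag{6}$$
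Use $P=\{z\in\mathcal X:\ell(z)\ge0\}$, which contains every CP, with the same acceptance rule.

Lemma 4 remains valid. The argument for rejection is unchanged. If the test accepts and $\mu(a)>4\theta MD$, the set $Y$ in (5) contains a ball $\mathbb B(y_0,\theta r)$, so $\ell(y_0)\ge\theta r$. As $\ell(b)\ge0$, the point $b+\theta(y_0-b)\in B_0$ violates (6).

In the outer loop, take $a_k$ as the first candidate. After each cut, replace $a$ by $\Pi_{\mathcal X}(a-\theta Dd/\|d\|)$. By (1), this decreases $\|a-x_*\|^2$ by at least $\theta^2D^2$, so a stage has at most $\theta^{-2}$ cuts.

The residual bounds are as before, and stage $k$ takes $O(\theta^{-4}D^2/r^2)$ rounds. Summing over the stages with $9\epsilon_k>\epsilon$ proves (ii). ∎

### H. Proof of Proposition 1

We may assume $\gamma_t\to0$. Let $\delta=2^{-T-5}$, and let $\eta>0$ be small, depending only on $\delta$.

Answer the first $T$ actions by bisection. Start with the interval $(-1/8,1/8)$, and whenever $[X_t]_n$ splits it, keep the longer part. Answer $\eta e_n$ if $[X_t]_n$ lies above the retained interval, and $-\eta e_n$ otherwise. The final interval contains some $(a-3\delta,a+3\delta)$.

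For $v$ uniform in $\{\pm(n-1)^{-1/2}\}^{n-1}\times\{0\}$, Hoeffding's inequality gives $\mathbb P(\langle v,X_t\rangle>1/2)\le\mathrm e^{-(n-1)/8}$. We can therefore fix $v$ with $\langle v,X_t\rangle\le1/2$ for all $t\le T$. Define
$$S(u,b)=\min_{b'\ge b}\tfrac12\big(u^2/b'+b'\big),\qquad f(x)=\eta\,S\big([x]_n-a,\ \delta(2-\langle v,x\rangle)\big).$$

The function $S$ is convex for $b>0$, with $\partial_uS=u/\max\{b,|u|\}$ and $\partial_bS=\frac12(1-u^2/b^2)_+$. So $f$ is convex and reproduces the answers given. For small $\eta$, its gradient is $\frac12$-Lipschitz and has norm at most $1/32$. Moreover,
$$\nabla f(x)=\lambda_1e_n-\lambda_2v\neq0,\qquad\lambda_1([x]_n-a)\ge0,\quad\lambda_2\ge0 .$$

Continue the run on $f$. If $\langle v,X_t\rangle\le3/4$, Lemma 1 with $z=(a-\frac18\operatorname{sgn}\lambda_1)e_n+\frac78v\in\mathcal X$ gives
$$\|\nabla f(X_t)\|\le48\gamma_t. \tag{7}$$
Since $\|\nabla f\|$ has a positive minimum, there is a first time $t^*$ with $\langle v,X_{t^*}\rangle>3/4$.

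Let $\ell_t=\max\{1/2,\max_{s\le t}\langle v,X_s\rangle\}$ and $\Delta_t=\ell_t-\ell_{t-1}$. If $\Delta_t>0$, the admissible convex cost $f+\frac14(\langle v,\cdot\rangle-\ell_{t-1})_+^2$ produces the same actions $X_1,\dots,X_t$. Lemma 1 for this cost, with $z=0$, gives
$$\Delta_t\le24\gamma_t+4\|\nabla f(X_t)\|.$$
By (7), $\Delta_t\le216\gamma_t$ for $t<t^*$, while $\Delta_{t^*}\le24\gamma_{t^*}+1/8$. Summing over $T<t\le t^*$ yields $1/4\le216\sum_{t>T}\gamma_t+1/8$. ∎
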